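# Separable Convolutive NMF without Full Rank: A Sharp Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much linear independence is needed to solve convolutive nonnegative matrix factorization (CNMF) under separability. The answer depends on two integers: the neighborliness $s$ of the frames that make up the motifs, and the largest number $p$ of motifs that start at the same instant. For every $s\ge1$ and every motif length $L\ge2$, the exact problem is in P when $p<s$, NP-complete when $s\le p\le 2s$, and complete for the existential theory of the reals when $p>2s$. In the first regime the solution is unique, and we recover it by linear programming, even with far more motifs than channels. In the last regime the problem is as hard as NMF without separability, although every frame can be read off the data. For conically independent frames, this already happens with three channels and $L=2$.

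## 1 Introduction

Nonnegative matrix factorization (NMF) writes $X\in\mathbb R_+^{N\times T}$ as a product $WH$ of nonnegative matrices with a prescribed inner dimension. The exact problem is NP-hard [10] and can require irrational factors [3]. It is in fact complete for $\exists\mathbb R$ [8], the class of problems that reduce to deciding whether a polynomial system has a real solution. These difficulties disappear under *separability*, that is, when each column of $W$ appears in $X$ up to scale [2]. It then suffices to find the extreme rays of the cone generated by $X$, and $W$ need not have full column rank.

Convolutive NMF (CNMF) [9] replaces the columns of $W$ by $K$ *motifs*, each a sequence of $L$ vectors called *frames*. Degleris and Gillis [4] introduced separability for this model and proved that their LECS algorithm recovers the factors in polynomial time. Their guarantee needs all the frames to be linearly independent, and hence $N\ge KL$. They suggest [4, Sections 2.2 and 4] that, as in NMF, it is enough that no frame lie in the cone generated by the others.

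This weaker condition does reveal all the frames, up to order and scale. It leaves a question that has no counterpart in NMF: *once the frames are known, how hard is it to assemble them into motifs?*

To our knowledge, this question has not been studied. The closest hardness result is the NP-completeness of sparse separable NMF [7]. There the difficulty is to find columns hidden inside the cone of the data, whereas here every frame is an extreme ray.

### 1.1 Contribution and Outline of the Paper

We measure independence by *neighborliness*, a standard notion in nonnegative sparse recovery [5, 11] that interpolates between conic and linear independence. Theorem 1 classifies the problem for every level of neighborliness and every bound on the number of simultaneous onsets. Its tractable case strictly extends the exact recovery guarantee of [4]. Its hard cases show that conic independence gives neither uniqueness nor tractability. The theorems of [4] assume full rank and are not affected.

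Section 2 states the conditions and the main theorem. Section 3 presents the recovery algorithm, and Section 4 proves the matching hardness results. Section 5 extends the hardness to arbitrary CNMFs and to three channels, with proofs deferred to the Appendix.

**Notation.** The columns of $X$ and $H$ are $x_t$ and $h_t$, taken to be zero for $t\le0$. Right multiplication by $S_\tau$ shifts columns $\tau$ places to the right and pads with zeros. Inputs are rational, and running times count bit operations.

## 2 Problem Setup and the Neighborliness Conditions

### 2.1 Reformulation in Terms of Frames

A CNMF of $X$ is an identity $X=\sum_{\ell=1}^L W_\ell HS_{\ell-1}$ with $W_\ell\in\mathbb R_+^{N\times K}$ and $H\in\mathbb R_+^{K\times T}$. Motif $k$ is $[w_{k,1},\dots,w_{k,L}]$, where $w_{k,\ell}=W_\ell[:,k]$. We call $w_{k,1}$ its *head*. If $H[k,t]>0$, motif $k$ *starts* at time $t$ with amplitude $H[k,t]$. We identify CNMFs that differ by permuting or rescaling whole motifs.

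As in [4], put $V=[W_1,\dots,W_L]$. Then
$$x_t=Vg_t,\qquad g_t[k,\ell]=h_{t-\ell+1}[k].\tag{1}$$

### 2.2 Separability with Dependent Frames

**Definition 1.** Let $s,p\ge1$. A CNMF is *$(s,p)$-separable* if the following hold.

- (A) **[Separable]** Each $(k,\ell)$ has an *anchor*: a time $t$ at which $g_t[k,\ell]$ is the only nonzero entry of $g_t$.
- (N) **[$s$-neighborly]** Every nonzero vector in $\ker V$ has at least $s+1$ positive entries.
- (P) **[$p$ onsets]** Every column of $H$ has at most $p$ nonzero entries.

**Theorem 1 (Trichotomy).** *Fix $s\ge1$, $L\ge2$ and $1\le p\le\infty$. Given $X$ and $K$, the problem of deciding whether $X$ has an $(s,p)$-separable CNMF behaves as follows.*

| Regime | Complexity | Solutions |
|---|---|---|
| $p<s$ | in P | at most one |
| $s\le p\le2s$ | NP-complete | finitely many, all rational |
| $p>2s$ | $\exists\mathbb R$-complete | can be a continuum, or a single irrational one |

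For $s=1$, condition (N) says that no frame is in the cone of the others. A matrix of full column rank satisfies (N) for every $s$. Condition (P) restricts only simultaneous *starts*, so up to $pL$ frames may overlap in one column.

Neighborliness needs few channels. For any number of distinct positive integers $j$, the columns $(1,j,\dots,j^{2s})^T$ are $s$-neighborly. This is the classical cyclic polytope. Indeed, let $\kappa$ be a kernel vector whose positive entries form a set $I$ with $|I|\le s$. Then $\sum_j\kappa_j\prod_{i\in I}(j-i)^2=0$ forces $\kappa$ to vanish outside $I$, and $\sum_j\kappa_j=0$ gives $\kappa=0$. The first regime therefore contains instances with $N=2p+3$ and arbitrary $K$ and $L$.

Degleris and Gillis also assume *sequential uniqueness* with a parameter $\delta>0$. It holds whenever the $2KL$ vectors $H[k,:]S_\tau$, $0\le\tau<2L$, have pairwise cosines at most $1-\delta$. Our algorithm does not need this condition, and our hard instances satisfy it.

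**Example (conic independence does not give uniqueness).** Let $a=(1,0,0)^T$, $b=(1,1,1)^T$, $c=(1,1,0)^T$, $d=(1,0,1)^T$, and $m=a+b=c+d$. Consider
$$X=[a,\,m,\,b,\,0,\,c,\,m,\,d,\,0,\,0].$$
One CNMF starts $[a,b]$ at times $1,2$ and $[c,d]$ at times $5,6$. Another starts $[a,d]$ at times $1,6$ and $[c,b]$ at times $2,5$. Both are $(1,1)$-separable and sequentially unique with $\delta=1/2$.

### 2.3 Locating the Frames

The first lemma is standard [5, 11].

**Lemma 2.1.** *Let $V$ be $s$-neighborly.*

*(a) If $g,g'\ge0$, $Vg=Vg'$, and $g$ has at most $s$ nonzero entries, then $g=g'$.*

*(b) Any set of at most $2s+1$ columns of $V$ is linearly independent.*

*Proof.* In (a), the kernel vector $g-g'$ has at most $s$ positive entries. For (b), apply (N) to a kernel vector and to its negative. ∎

Scan the columns of $X$, deleting each one that is a nonnegative combination of the other remaining columns. After $T$ linear programs, we obtain a matrix $U$ with one column $u_j=x_{t_j}$ on each extreme ray of $\operatorname{cone}(X)$. We say that a CNMF is *on $U$* if $V$ equals $U$ up to permutation and positive scaling of the columns.

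**Lemma 2.2.** *A CNMF of $X$ satisfies (A) and (N) if and only if it is on $U$ and $U$ is $s$-neighborly. In that case every $t_j$ is an anchor.*

*Proof.* Condition (A) gives $\operatorname{cone}(X)=\operatorname{cone}(V)$, and by (N) the frames generate distinct extreme rays. Conversely, $x_{t_j}$ is a multiple of one frame, so $g_{t_j}$ has a single nonzero entry by Lemma 2.1(a). ∎

## 3 Algorithm Description and Recovery Guarantee

### 3.1 Description of the Algorithm

LECS computes every $g_t$ from $x_t$, which is no longer possible when $V$ has a kernel. We instead decode two kinds of vectors that the convolution forces to be sparse. The first is the column just before an anchor. The second is what remains of a column once the motifs already in progress are subtracted.

**Algorithm 1 (Locate-Link-Peel).** The inputs are $X$ and $L$.

1. **Locate.** Compute $U$ and the times $t_j$.
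2. **Link.** For each $j$, find $q^j\ge0$ with $Uq^j=x_{t_j-1}$. If exactly one $j$ has $q^j_i>0$, define the *successor* of $\gamma u_i$, for $\gamma>0$, to be $(\gamma/q^j_i)u_j$.
3. **Peel.** For $t=1,\dots,T$, subtract from $x_t$ the contributions of the motifs started before $t$, and write the remainder as $Uy$ with $y\ge0$. For each $y_i>0$, start at time $t$, with amplitude $y_i$, the motif formed by $u_i$ and its $L-1$ iterated successors.

### 3.2 Guarantee for the Exact Problem

**Lemma 3.1.** *Consider an $(s,p)$-separable CNMF. For each $j$, we have $x_{t_j-1}=Uq$ for some $q\ge0$ with at most $p+1$ nonzero entries and the following property. If $w_{k,\ell}=\gamma u_i$ and $\ell<L$, then $q_i>0$ exactly when $u_j$ is a multiple of $w_{k,\ell+1}$. In that case $w_{k,\ell+1}=(\gamma/q_i)u_j$.*

*Proof.* Put $t=t_j$, and let $q$ be $g_{t-1}$, permuted and rescaled to match $U$. By (1), $g_{t-1}[k,\ell]=g_t[k,\ell+1]$ for $\ell<L$. Since $t$ is an anchor, such an entry is nonzero exactly when $u_j=\alpha w_{k,\ell+1}$ for some $\alpha>0$. It then equals $\alpha$, so $q_i=\alpha\gamma$. The other entries of $g_{t-1}$ form $h_{t-L}$, which has at most $p$ nonzeros. ∎

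**Lemma 3.2.** *If $p\le2s$, every $(s,p)$-separable CNMF, scaled so that its heads are columns of $U$, is rational of polynomial bit size.*

*Proof.* The vector $q$ of Lemma 3.1 uses at most $2s+1$ columns, which are independent by Lemma 2.1(b). By Cramer's rule, $q$ is rational of polynomial size. Each frame is a column of $U$ divided by at most $L-1$ entries of such vectors, so the frames have polynomial size.

Now fix the frames and the support of $H$. The heads that start at any one time are independent, so (1) determines $h_1,h_2,\dots$ in turn. Thus $H$ is the unique solution of a rational linear system of polynomial size. ∎

**Theorem 2 (Exact Recovery).** *If $X$ has an $(s,p)$-separable CNMF with $p<s$, then it has only one. Algorithm 1 returns it in polynomial time, using at most $2T+KL$ linear programs.*

*Proof.* Since $p+1\le s$, Lemma 2.1(a) shows that $q^j$ is the vector of Lemma 3.1. Hence the successor of $w_{k,\ell}$ is $w_{k,\ell+1}$ whenever $\ell<L$.

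Suppose the peeling is correct before time $t$. The remainder is then $W_1h_t$, a nonnegative combination of at most $p$ heads. By Lemma 2.1(a), $y$ identifies these heads and their amplitudes. Their motifs are built correctly, because the successor of a last frame is never used. By (A), every motif starts at some time, so all are found.

Lemma 3.2 bounds the size of the numbers involved. The argument applies to every $(s,p)$-separable CNMF of $X$, which proves uniqueness. ∎

The algorithm is not told $K$, $s$ or $p$, and none of the parameters needs to be fixed. The full-rank setting of [4] is covered by $p=K$ and $s=K+1$.

## 4 Hardness of Assembling the Motifs

Throughout this section, $s\ge1$ and $L\ge2$ are fixed.

### 4.1 Frames with Prescribed Dependencies

Both reductions use $K$ labels, divided into *variables* and *carriers*. We construct a matrix $U$ with one column $u_{k,\ell}$ for each label $k$ and each $1\le\ell\le L$. For variables $c,d$ and a set $A$ of carriers, define the $N\times L$ matrices
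$$F(c,d)=[u_{c,2},\dots,u_{c,L},u_{d,1}],\qquad M(A)=\sum_{k\in A}[u_{k,1},\dots,u_{k,L}].$$
We impose identities of two types, called *junctions*:
$$F(c_1,d_1)+M(A_1)=F(c_2,d_2)+M(A_2)=F(c_3,d_3)+M(A_3),\tag{2}$$
$$F(c,d)+M(A)=M(B).\tag{3}$$
In (2), the $c_i$ are distinct, the $d_i$ are distinct, and $|A_i|=s$. In (3), $|A|=s$ and $|B|=s+1$. Each carrier belongs to exactly one of these sets, in exactly one junction.

Each column of a junction equates the sums of the columns of $U$ over two or three disjoint sets of $s+1$ indices. We call these sets *bundles*, and together they form a *relation*. A bundle has at most one variable index and at least $s$ carrier indices, which we number arbitrarily. Each carrier index lies in exactly one bundle.

A *move* on a relation is a vector equal to $\mu_i$ on its $i$th bundle and zero elsewhere, with $\sum_i\mu_i=0$.

The rows of $U$ are the indicator vectors of the following polynomially many sets.

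- **Type I.** For each relation, every set made of one carrier index from each of its bundles.
- **Type II.** For each variable index $v$ and each $1\le r\le s$, a set $D(v,r)$. It consists of $v$ and, in every relation containing $v$, the $r$th carrier index of each bundle that does not contain $v$.

**Lemma 4.1.** *The matrix $U$ satisfies the junction identities and is $s$-neighborly. If $g\ge0$ is supported in one relation, $g'\ge0$, and $Ug'=Ug$, then $g'-g$ is a move on that relation.*

*Proof.* Each row meets all the bundles of a given relation equally often. So all moves lie in $\ker U$, and the identities hold.

Conversely, let $\kappa\in\ker U$. The Type I rows show that $\kappa$ is constant on the carrier indices of each bundle, and that these constants sum to zero in each relation. Subtracting one move per relation leaves a kernel vector that vanishes on all carrier indices. By the Type II rows, it is zero. Hence $\kappa$ is a sum of moves, one per relation.

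If exactly one of these moves is nonzero, $\kappa$ is positive on a whole bundle. If at least two are nonzero, $\kappa$ is positive on at least $2s\ge s+1$ carrier indices. So $U$ is $s$-neighborly.

Finally, if $g'-g$ involved a nonzero move on another relation, then $g'$ would be negative at a carrier index of that relation. ∎

The matrix $X$ will be a list of blocks, called *phrases*, each preceded and followed by $2L$ zero columns. Times are counted from the start of the phrase under discussion. Both constructions have the following properties:

- All columns of $X$ lie in $\operatorname{cone}(U)$.
- Each carrier $k$ has the phrase $M(\{k\})$.
- For each variable $a$, some phrase begins with $u_{a,1}$, and some phrase ends with $u_{a,2},\dots,u_{a,L}$.

Thus $U$ lists the extreme rays of $\operatorname{cone}(X)$. By Lemma 2.2, the $(s,p)$-separable CNMFs are the CNMFs on $U$ that satisfy (P). Any CNMF on $U$ expresses $x_t$ in the columns of $U$ through (1). We call the coefficients the *weights* at time $t$.

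**Lemma 4.2.** *In any CNMF on $U$, the motifs can be labeled and scaled so that motif $k$ has head $u_{k,1}$. Each carrier motif is then $M(\{k\})$, and variable motifs use only variable indices.*

*Proof.* No frame is zero, so a column that follows a zero column involves only heads. Each $u_{k,1}$ begins a phrase, and so by Lemma 2.1(a) these are the $K$ heads. In the phrase $M(\{k\})$, the only head with positive weight is $u_{k,1}$, at time 1. The phrase therefore equals motif $k$. The carrier motifs use up all the carrier indices. ∎

With this scaling, the weight of $u_{k,1}$ at time $t$ is $H[k,t]$.

### 4.2 NP-Hardness When $p\ge s$

**Theorem 3.** *From a cubic graph, one can construct in polynomial time a matrix $X$ whose CNMFs on $U$ are in bijection with the proper 3-edge-colorings of the graph. Each of these CNMFs has at most $s$ simultaneous onsets.*

*Proof.* We encode a permutation $\pi$ of the variables by the motifs
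$$[u_{a,1},\,u_{\pi(a),2},\dots,u_{\pi(a),L}].\tag{4}$$
Given a junction (2) with common value $Y$, and variables $a,b$, consider the phrase
$$[u_{a,1},\ Y,\ u_{b,2},\dots,u_{b,L}].$$
We claim that it expresses the constraint
$$\pi(a)=c_i\ \text{ and }\ \pi(d_i)=b\quad\text{for some }i\in\{1,2,3\}.\tag{5}$$

If (5) holds, start $a$ at time 1, the carriers in $A_i$ at time 2, and $d_i$ at time $L+1$, all with amplitude 1. This produces the phrase. The three times are distinct, so at most $s$ motifs start together.

Conversely, take any CNMF on $U$. By Lemma 4.1, the weights in each column of $Y$ equal some $\mu_i\ge0$ on the $i$th bundle, with $\sum_i\mu_i=1$, and vanish elsewhere. By Lemma 4.2, $\mu_i$ is the amplitude at time 2 of the carriers in $A_i$. It is therefore the same in all $L$ columns.

At time 2, the only variable motif in progress is $a$, so only one variable index has positive weight. Hence $\mu_i=1$ for some $i$. The variable motifs that start in the phrase are thus $a$ at time 1 and $d_i$ at time $L+1$, both with amplitude 1. They do not overlap, and reading off their frames gives (4) and (5). Since every variable begins a phrase, $\pi$ is defined everywhere. It is injective because each column of $U$ is used once.

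For each vertex $v$ of the graph, create six variables, forming the sets
$$E_v=\{(v,e):e\ni v\},\qquad C_v=\{(v,1),(v,2),(v,3)\}.$$
Impose (5), with a new junction each time, in the following cases:

1. $a=b\in E_v$, with $c_i=d_i$ ranging over $C_v$;
2. $a=b\in C_v$, with $c_i=d_i$ ranging over $E_v$;
3. for each edge $e=vw$: $a=(v,e)$, $b=(w,e)$, $c_i=(v,i)$, $d_i=(w,i)$.

The first two families say that $\pi$ is an involution matching the edges at each vertex with the three colors. The third says that both ends of an edge give it the same color. ∎

### 4.3 $\exists\mathbb R$-Hardness When $p>2s$

With $2s+1$ simultaneous onsets, the carriers can transmit a real number from one motif to the next.

**Theorem 4.** *Let $\Phi$ be a system of equations*
$$(\lambda_a+\varepsilon)\lambda_b\lambda_c=1,\qquad\varepsilon\in\{0,1\},\tag{6}$$
*with unknowns in $[1/4,4]$, where $a,b,c$ need not be distinct. Suppose each unknown occurs first in some equation and last in some equation. One can construct in polynomial time a matrix $X$ whose CNMFs on $U$ are in bijection with the solutions of $\Phi$. The motif of variable $a$ is*
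$$[u_{a,1},\ \lambda_au_{a,2},\dots,\lambda_au_{a,L}],\tag{7}$$
*and each of these CNMFs has at most $2s+1$ simultaneous onsets.*

*Proof.* For each equation, create junctions $F(a,b)+M(A)=M(B)$ and $F(b,c)+M(A')=M(B')$. Put
$$Y=\theta F(a,b)+(\theta-\tfrac14)M(A)+(4-\theta)M(B)+\varepsilon\,[0,\dots,0,u_{b,1}],$$
$$Y'=\theta'F(b,c)+(\theta'-\tfrac14)M(A')+(4-\theta')M(B').$$
By the junction identities, these matrices do not depend on $\theta$ or $\theta'$. The phrase of the equation is
$$[u_{a,1},\ Y,\ Y',\ u_{c,2},\dots,u_{c,L}].$$

Given a solution of $\Phi$, take $\theta=\lambda_a$ and $\theta'=(\lambda_a+\varepsilon)\lambda_b=1/\lambda_c$. Both lie in $[1/4,4]$. The following onsets, at five distinct times, produce the phrase.

| Time | Motifs started | Amplitudes |
|---|---|---|
| $1$ | $a$ | $1$ |
| $2$ | $A$ and $B$ | $\theta-\frac14$ and $4-\theta$ |
| $L+1$ | $b$ | $\theta+\varepsilon$ |
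| $L+2$ | $A'$ and $B'$ | $\theta'-\frac14$ and $4-\theta'$ |
| $2L+1$ | $c$ | $\theta'$ |

Conversely, take any CNMF on $U$. By Lemma 4.1, the weights in each column of $Y$ are the coefficients in its definition, for some $\theta\in[1/4,4]$. By Lemma 4.2, $\theta-\frac14$ is the amplitude at time 2 of the carriers in $A$, so $\theta$ is the same in all columns. The same argument applies to $Y'$.

The weights of the heads now show that the onsets are exactly those in the table. The three occurrences of variable motifs do not overlap, so we can read off their frames. They have the form (7), with
$$\lambda_a=\theta,\qquad\lambda_b=\frac{\theta'}{\theta+\varepsilon},\qquad\lambda_c=\frac1{\theta'}.$$
This gives (6). Every unknown occurs first somewhere, so it lies in $[1/4,4]$. Finally, the table shows that $\lambda$ determines $H$. ∎

### 4.4 Proof of Theorem 1

*Upper bounds.* For fixed $s$, we can test whether $U$ is $s$-neighborly in polynomial time. For each set of at most $s$ indices, linear programming decides whether some nonzero kernel vector is nonpositive outside it. By Lemma 2.2, it remains to decide whether a CNMF on $U$ satisfies (P).

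This is an existential sentence of polynomial size, with $0/1$ unknowns for the permutation and for the support of $H$. Hence the problem is in $\exists\mathbb R$. If $p\le2s$, Lemma 3.2 gives membership in NP, rationality and finiteness. If $p<s$, we run Algorithm 1 for its polynomial time bound and verify the output.

*Hardness for $p\ge s$.* Deciding whether a cubic graph is 3-edge-colorable is NP-complete [6]. Apply Theorem 3.

*Hardness for $p>2s$.* The problem ETR-INV asks whether a system of equations of the forms $\lambda_a=1$, $\lambda_a\lambda_b=1$ and $\lambda_a+\lambda_b=\lambda_c$ has a solution in $[1/2,2]^n$. It is $\exists\mathbb R$-complete [1, Theorem 7]. We rewrite it in the form (6).

Add an unknown with $\lambda_o^3=1$. Give every other unknown $a$, including those introduced below, a partner $\bar a$ with
$$\lambda_a\lambda_o\lambda_{\bar a}=1,\qquad\lambda_{\bar a}\lambda_o\lambda_a=1.$$
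This supplies inverses and meets the occurrence condition of Theorem 4. For each original unknown $a$, add a new unknown $a'$ with $\lambda_a\lambda_a\lambda_{a'}=1$. This is solvable exactly when $\lambda_a\in[1/2,2]$.

The first two forms become $\lambda_a\lambda_o\lambda_o=1$ and $\lambda_a\lambda_b\lambda_o=1$. For an addition, introduce a new unknown $r$ and write
$$\lambda_r\lambda_a\lambda_{\bar b}=1,\qquad(\lambda_r+1)\lambda_a\lambda_{\bar c}=1.$$
The first equation gives $\lambda_r=\lambda_b/\lambda_a$, which lies in $[1/4,4]$. The second then says $\lambda_a+\lambda_b=\lambda_c$. Theorem 4 completes the reduction.

*Solution sets for $p>2s$.* The system consisting of $o$ and one pair of partners has a continuum of solutions. For irrationality, take
$$(\lambda_o+1)\lambda_o\lambda_{a_0}=1,\qquad\lambda_{a_i}^2\lambda_{a_{i-1}}=1\quad(1\le i\le n),$$
together with the equations for $o$ and the partners. The solution is unique, and $\lambda_{a_n}=2^{\pm2^{-n}}$ has algebraic degree $2^n$, while $K=O(n)$. By (7), rescaling the motif does not remove this irrationality. ∎

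## 5 Generalizations

**Sequential uniqueness.** Consider any of the CNMFs in Theorems 3 and 4. Each motif $k$ starts alone, with amplitude 1, after $2L$ zero columns. So $H[k,:]$ has an entry equal to 1 at which $H[k',:]S_\tau$ vanishes, for all $(k',\tau)\ne(k,0)$ with $0\le\tau<2L$. All entries of $H$ are at most 5, so the cosine between these vectors is at most $\sqrt{1-1/(25T)}$. Because of the trailing zeros, these shifts truncate nothing, and only relative shifts matter. The hard instances are therefore sequentially unique with $\delta=1/(50T)$.

**Arbitrary factorizations.** One might hope to avoid the hardness by accepting a CNMF that is not separable. This does not help.

**Theorem 5.** *Let $s\ge2$. For the matrices of Theorems 3 and 4, every CNMF with $K$ motifs of length $L$ is on $U$.*

Thus, for $p\ge s\ge2$, finding *any* exact CNMF with $K$ motifs is NP-hard, even when an $(s,p)$-separable one is promised to exist.

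**Few channels.** The constructions above use many channels. For conically independent frames, three suffice. This is optimal, since a pointed cone in the plane has at most two extreme rays.

**Theorem 6.** *For $s=1$, $L=2$ and $p\ge6$, the problem of Theorem 1 remains $\exists\mathbb R$-complete when $N=3$.*

## 6 Conclusion

Separability reveals the frames of a CNMF, but not their order or their relative scales. We have shown that assembling them is tractable when $p<s$, NP-complete when $s\le p\le2s$, and $\exists\mathbb R$-complete when $p>2s$.

Two questions remain. First, our results concern exact data, and we do not know under which conditions the peeling step is stable under noise. Second, the reductions use many motifs, which leaves open the complexity for fixed $K$ and growing $L$.

## Appendix

### A.1 Proof of Theorem 5

Every column of $U$ is a column of $X$. So any CNMF gives $U=VZ$ with $Z\ge0$ of size $KL\times KL$. It suffices to show that every index is the entire support of some row of $Z$, since $Z$ is then a scaled permutation matrix.

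We repeatedly use one consequence of nonnegativity. If $D$ is the support of a row of $U$ and $a\in D$, then some row of $Z$ has a support $E$ with $a\in E\subseteq D$.

**Variable indices.** Call a row of $Z$ a *$v$-row* if $v$ is the only variable index in its support. Taking $D=D(v,1)$ shows that a $v$-row exists. If there is only one, its support is $D(v,1)\cap D(v,2)=\{v\}$.

**Carrier indices.** Let $Q$ be a relation whose bundles have $n_1,\dots,n_m$ carrier indices, all $n_i$ being at least 2. Call a nonzero row of $Z$ a *$Q$-row* if it is supported on these indices.

Consider the pairs $(D,a)$, where $D$ is a Type I set of $Q$ and $a\in D$. Give such a pair the mass $n_i/(n_1\cdots n_m)$ when $a$ is in bundle $i$. The total mass is $\sum_in_i$.

A $Q$-row with support $E$ *covers* $(D,a)$ if $a\in E\subseteq D$. Every pair is covered. If a row covers some pair, then its support has exactly one index in each bundle of some set $I$ and none elsewhere. The mass it covers is then
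$$\frac{\sum_{i\in I}n_i}{\prod_{i\in I}n_i}\le1.\tag{8}$$
Hence there are at least $\sum_in_i$ $Q$-rows.

**Equality.** These classes of rows are disjoint, and their lower bounds add up to $KL$. All the bounds are therefore tight. In particular, every row of $Z$ is either supported on a single variable index or is a $Q$-row for some $Q$. Each $Q$-row covers mass exactly 1, and no pair is covered twice.

For a junction (3), we have $(n_1,n_2)=(s,s+1)$, and (8) is strict when $|I|=2$. So all $Q$-rows have singleton supports. Every carrier index of $Q$ occurs among them, since all pairs are covered.

For a junction (2), let $a,b,c$ be the $r$th carrier indices of the three bundles, in any order. Let $v$ be the variable index in the bundle of $c$. Taking $D=D(v,r)$ gives a $Q$-row whose support contains $a$ and lies in $\{a,b\}$. Symmetrically, there is one whose support contains $a$ and lies in $\{a,c\}$. Both cover $(\{a,b,c\},a)$. They are therefore the same row, and its support is $\{a\}$. ∎

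### A.2 Proof of Theorem 6

**Normal form.** An ETR-INV system can be rewritten with unknowns $\xi_1,\dots,\xi_n\in[1/2,2]$ and equations
$$\xi_i=1/\xi_k\qquad\text{or}\qquad\xi_i+\xi_{i+1}=1/\xi_k.$$
Indeed, $\xi_i=1/\xi_i$ forces the value 1, and two inversions copy an unknown. Each addition can therefore use fresh, consecutively numbered copies of its summands.

Put $\lambda_i=5^i\xi_i$. The ranges $I_i=[5^i/2,\,2\cdot5^i]$ are pairwise disjoint. The system becomes a list of inequalities
$$\alpha^T\lambda-\beta/\lambda_k\le\eta\qquad\text{or}\qquad\alpha^T\lambda-\beta/\lambda_k\ge\eta,\tag{9}$$
where $\beta\ge0$, and $\alpha\ge0$ is supported on at most two consecutive indices. We include each condition $\lambda_i\in I_i$ twice: once as bounds on $\lambda_i$, with $\beta=0$, and once as bounds on $-1/\lambda_i$, with $\alpha=0$.

**Motifs.** Let $f(t)=(1,t,t^2)^T$, and call $\gamma$ the *gain* of a motif $[f(t),\gamma f(t')]$. We take $K=n+16$. The intended motifs are $[f(i),\lambda_if(n+i)]$ for $i\le n$, together with sixteen *fillers* $[f(t),\gamma f(t^3)]$ for $2n<t\le2n+16$. The arguments of $f$ in these motifs are all distinct.

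Five fillers have gain 1, one has gain 2, five have gain $\Gamma$, and five have gain $1/\Gamma$. The number $\Gamma$ is chosen below.

We view a motif as a vector $z\in\mathbb R^6$ by stacking its frames. Five fillers of gain $\gamma$ form a basis of the hyperplane $z_4=\gamma z_1$. This is because the generalized Vandermonde matrix of $1,t,t^2,t^3,t^6$ at five distinct positive points is nonsingular. Hence the six fillers of gain 1 or 2 form a basis of $\mathbb R^6$. Let $\sigma$ be their sum, so that $\sigma_1=6$ and $\sigma_4=7$.

**Phrases.** As before, phrases are surrounded by zero columns, and each filler is a phrase. The other phrases have four columns:
$$P(\alpha,\beta,k,z)=\Big[\sum_i\alpha_if(i),\ \ z,\ \ \beta f(n+k)\Big],$$
where $z\in\mathbb R^6$ fills the two middle columns.

Start each motif $i$ at time 1 with amplitude $\alpha_i$, and motif $k$ at time 3 with amplitude $\beta/\lambda_k$. This produces the outer columns, and contributes
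$$r(\lambda)=\Big(\sum_i\alpha_i\lambda_if(n+i),\ \ \frac{\beta}{\lambda_k}f(k)\Big)$$
to the middle ones. The phrase can be completed if $z-r(\lambda)$ is a nonnegative combination of at most six fillers, which then start at time 2.

We use two families of such phrases.

1. For each $i$, take $P(e_i,1,i,C_0\sigma)$, where $e_i$ is the $i$th unit vector. Choose $C_0\ge1$ so large that $C_0\sigma-r(\lambda)$ has nonnegative coordinates in the basis above, for all $i$ and all $\lambda\in\prod_jI_j$. Set $\Gamma=7C_0$.
2. For each inequality (9), let $\gamma=\Gamma$ if it is an upper bound and $\gamma=1/\Gamma$ if it is a lower bound. Take $P(\alpha/\gamma,\beta,k,z)$, where $z$ is $-\eta e_4$ plus $C$ times the sum of the five fillers of gain $\gamma$.

For a phrase of the second family, the functional $\psi(y)=\gamma y_1-y_4$ satisfies
$$\psi(z-r(\lambda))=\eta-(\alpha^T\lambda-\beta/\lambda_k).\tag{10}$$
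Expand $z-r(\lambda)$ in the five fillers of gain $\gamma$ and one filler of gain 1. The last coordinate is (10) divided by $\gamma-1$, so it is nonnegative exactly when the inequality holds.

Choose $C$ so large that the other five coordinates are nonnegative for all $\lambda\in\prod_jI_j$, and that both columns of $z$ lie in the cone of the filler frames. The latter is possible because any three of the vectors $f(t)$ span $\mathbb R^3$. By Cramer's rule, suitable $C_0$ and $C$ can be computed in polynomial time.

The frames are 1-neighborly by Section 2.2, and each appears as a column of $X$. A solution of the system thus gives a $(1,6)$-separable CNMF.

**Converse.** The $2K$ intended frames generate the extreme rays of $\operatorname{cone}(X)$. By Lemma 2.2, any $(1,p)$-separable CNMF uses them, up to scale. As in Lemma 4.2, the heads and the fillers are the intended ones. The other motifs match $f(1),\dots,f(n)$ with $f(n+1),\dots,f(2n)$ in some order. Let $\lambda_i$ be the gain of the motif that begins with $f(i)$, and $\lambda'_k$ the gain of the motif that ends with a multiple of $f(n+k)$.

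A nonnegative combination of $f(i)$ and $f(i+1)$ has no other nonnegative representation in the frames, because $(t-i)(t-i-1)$ is positive at all other integers. So the first column of $P(\alpha,\beta,k,z)$ determines the onsets at time 1. Its last column forces amplitude $\beta/\lambda'_k$ at time 3 for the motif ending in $f(n+k)$, and excludes all other onsets at times 3 and 4. If $y\in\mathbb R^6_+$ is the contribution of the motifs started at time 2, then
$$z_1=\alpha^T\lambda+y_1,\qquad z_4=\beta/\lambda'_k+y_4.$$

The first family of phrases gives $\lambda_i\le6C_0$ and $1/\lambda'_i\le7C_0$. Hence all $K$ gains lie in $[1/\Gamma,\Gamma]$. In the second family, it follows that $\psi(y)\ge0$ when $\gamma=\Gamma$, and $\psi(y)\le0$ when $\gamma=1/\Gamma$. There we also have $\psi(y)=\eta-(\alpha^T\lambda-\beta/\lambda'_k)$. So every inequality (9) holds with $\lambda'_k$ in the denominator.

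In particular, $\lambda_i\in I_i$ and $\lambda'_k\in I_k$. The intervals are disjoint, so $f(i)$ is matched with $f(n+i)$. Therefore $\lambda'=\lambda$, and $\lambda$ solves the system. Membership in $\exists\mathbb R$ was shown in Section 4.4. ∎
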